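# Faces of Copositive Cones over Polyhedral Cones Cut by One Quadric

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kostyukova and Tchemisova described the span and the minimal exposed face of each face of the standard copositive cone, and showed that each face is reached by two successive exposures. We extend this theory to the cone $\mathcal{COP}(K)$ of quadratic forms nonnegative on $K$. Here $K$ is a polyhedral cone cut by one arbitrary homogeneous quadratic constraint, or a closed finite union of linear images of such cones. We characterize feasible directions and spans of faces by conditions of order at most three, each involving a subspace of dimension at most four. We also describe the minimal exposed faces and prove that four successive exposures always suffice. All three bounds are sharp. For a product of two $n$-dimensional second-order cones, in contrast, at least $n-1$ exposures can be necessary.

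## 1. Introduction

This paper concerns the faces of the cone $\mathcal{COP}(K)$ of symmetric matrices whose quadratic forms are nonnegative on a closed cone $K$. Such cones appear in convex reformulations of nonconvex quadratic problems [1]. Their faces are needed for facial reduction and for duality without constraint qualifications.

For $K=\mathbb R^p_+$, Kostyukova and Tchemisova [2] proved that the span of a face is cut out by equations $(D\tau)_k=0$ attached to its minimal zeros $\tau$ (their Theorem 1). They described the minimal exposed face containing it (Theorem 2) and deduced that two successive exposures reach every face (Corollary 2). Closely related descriptions, and a characterization of feasible directions, are due to Dickinson and Hildebrand [3].

Less is known when $K$ is not polyhedral. Nishijima and Lourenço found non-exposed rays over symmetric cones [4]. They also classified the faces over a single second-order cone $\mathbb L^n$, using the S-lemma [5]. Zhang, Ouyang and Yang [6,7] studied the extreme rays for two planar regions bounded by lines and a hyperbola. We know of no description of all faces that allows a quadratic constraint together with arbitrarily many linear ones.

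We give such a description for the *one-quadric cones* defined in Section 2.1. They include all cones $\mathbb R^p_+\times\mathbb L^n$, and we assume neither convexity nor a constraint qualification. The results are as follows.

1. Feasible directions and spans of faces are determined by conditions of order at most three in subspaces of dimension at most four (Theorems 1 and 2). For the orthant, Theorem 2 reduces to [2, Theorem 1].
2. The minimal exposed face is given by finitely many proportionality conditions, and four exposures reach every face (Theorems 3 and 4).
3. Four exposures can be necessary over $\mathbb R^p_+\times\mathbb L^n$ whenever $p\ge1$ and $n\ge3$. Over $\mathbb L^n\times\mathbb L^n$ there is no bound independent of $n$. Among symmetric cones, two exposures suffice only for orthants and second-order cones (Theorem 5).

The use of initial forms below is the classical Newton polyhedron technique [8]. The lower bounds follow the pattern of Sturm's chain example for semidefinite systems [9].

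Section 2 fixes the notation and proves the main technical statement. Section 3 contains the structure theorems, and Section 4 treats symmetric cones. Section 5 gives examples, and Section 6 summarizes the results.

## 2. Notation and Preliminary Results

### 2.1. Cones and Faces

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices. For $G\in\mathcal S^n$ write $G(u,v):=u^\top Gv$ and $G(u):=G(u,u)$. For a closed cone $K\subset\mathbb R^n$ put
$$\mathcal{COP}(K):=\{G\in\mathcal S^n: G(x)\ge0\ \ \forall x\in K\}.$$

An *elementary cone* is a set $\{y\in P:Q(y)=0\}$, where $P$ is a convex polyhedral cone and $Q$ is any quadratic form. A *one-quadric cone* is a closed cone
$$K=\bigcup_{m=1}^M T_mK_m,\qquad K_m=\{y\in P_m:Q_m(y)=0\},\tag{1}$$
with elementary cones $K_m$ and linear maps $T_m$. This class contains:

- all polyhedral cones, by taking $Q=0$;
- all cones $\{y\in P:Q(y)\ge0\}$, such as $\mathbb R^p_+\times\mathbb L^n$, by projecting $\{(y,\sigma)\in P\times\mathbb R:Q(y)=\sigma^2\}$;
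- the cone over any compact intersection of finitely many closed Euclidean balls, complements of open balls and closed half-spaces, by introducing one new variable for $|x|^2$.

A face of a closed convex cone $E$ is *exposed* if it is the zero set in $E$ of a linear functional nonnegative on $E$. The *depth* of a face $F$ of $\mathcal{COP}(K)$ is the least $r$ for which there is a chain
$$\mathcal{COP}(K)=E_0\supset E_1\supset\dots\supset E_r=F$$
with each $E_{k+1}$ an exposed face of $E_k$. We denote the largest depth of a face by $\operatorname{depth}(K)$.

Let $A$ lie in the relative interior $\operatorname{ri}F$. The definition of a face gives $F=\mathcal{COP}(K)\cap\operatorname{span}F$ and
$$\operatorname{span}F=\{D: A\pm\varepsilon D\in\mathcal{COP}(K)\text{ for some }\varepsilon>0\}.\tag{2}$$
Hence $Z(F):=\{x\in K:A(x)=0\}$ is the common zero set of the forms in $F$. The dual of $\mathcal{COP}(K)$ consists of the finite sums of matrices $xx^\top$ with $x\in K$. The minimal exposed face containing $F$ is therefore
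$$F_{\exp}=\{D\in\mathcal{COP}(K):D(x)=0\ \ \forall x\in Z(F)\}.\tag{3}$$

We use two facts about a semialgebraic set $S$ [10, Propositions 8.1.13 and 2.9.10]. First, every point of its closure equals $y(0)$ for an analytic curve with $y(t)\in S$ for small $t>0$ (curve selection). Second, $S$ is a finite union of analytic images of spaces $\mathbb R^k$.

### 2.2. Patches

A *patch* in $K$ is a polynomial map $x(s,t)$ with the following properties:

- its degree is at most three, and its image lies in a subspace of dimension at most four;
- for every small $t>0$ there is $\varepsilon(t)>0$ such that $x(s,t)\in K$ for $0\le s\le\varepsilon(t)$.

Write
$$G(x(s,t))=\sum_{a,b}c_{ab}(G,x)\,s^at^b.$$
Order the exponents $(a,b)$ lexicographically, comparing $a$ first. Let $\nu_x(G)$ be the least exponent with a nonzero coefficient, or $\infty$ if there is none. Letting first $s$ and then $t$ tend to zero shows that
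$$\text{the leading coefficient of } G(x(s,t)) \text{ is positive if } G\in\mathcal{COP}(K),\ \nu_x(G)\ne\infty.\tag{4}$$

A patch $x$ is an *obstruction* for $(A,D)$ if
$$\nu_x(D)=(a,b)<\nu_x(A),\qquad a+b\le3,\qquad c_{ab}(D,x)<0.$$

### 2.3. Quadratic Forms along an Arc

In this subsection and the next, $K=\{y\in P:Q(y)=0\}$ is elementary. An *arc* is an analytic curve $y(t)\not\equiv0$ that lies in $K$ for small $t\ge0$. Fix an arc, and let $\operatorname{ord}$ denote the order of vanishing at $t=0$. The letter $\kappa$ always denotes a sufficiently small positive constant.

**Lemma 1.** *There are linearly independent $e_1,\dots,e_d\in P$, integers $w_1<\dots<w_d$, and analytic functions $\xi_k$ with $\xi_k(0)>0$ such that $y(t)=\sum_k t^{w_k}\xi_k(t)e_k$.*

**Proof.** Let $w_1<\dots<w_d$ be the orders at which the Taylor coefficient of $y$ leaves the span of the earlier ones. Call these coefficients $v_1,\dots,v_d$. Then $y=\sum_k\eta_kv_k$ with $\eta_k=t^{w_k}(1+O(t))$.

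If a linear form is nonnegative on $P$, its first nonzero value on $v_1,\dots,v_d$ is therefore positive. Since $P$ is defined by finitely many inequalities, $e_k:=\sum_{l\le k}\kappa^lv_l\in P$. The coordinate of $y$ at $e_k$ is $\kappa^{-k}\eta_k-\kappa^{-k-1}\eta_{k+1}$, where $\eta_{d+1}=0$. It has the required form. $\square$

Put $W:=\operatorname{span}(e_1,\dots,e_d)$, $\xi^0:=(\xi_k(0))_k$ and $G_{ij}:=G(e_i,e_j)$. The *weight* of a pair $(i,j)$, $i\le j$, is $w_i+w_j$. Let $w(G)$ be the least weight of a pair with $G_{ij}\ne0$, with $w(G)=\infty$ if $G|_W=0$. The pairs of weight $w(G)$ with $G_{ij}\neq0$ are the *initial pairs* of $G$. For finite $w(G)$, the function
$$G^t(\xi):=t^{-w(G)}G\Big(\sum_kt^{w_k}\xi_ke_k\Big)$$
is a polynomial in $(t,\xi)$. The form $G^0$ is the sum of the terms belonging to initial pairs. Clearly $\operatorname{ord}G(y)\ge w(G)$.

Write $(k,l)\preceq(i,j)$ if $k\le i$ and $l\le j$. Incomparable pairs are *nested*: either $k<i\le j<l$ or $i<k\le l<j$. In particular, distinct pairs of equal weight are nested.

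**Lemma 2.** *Let $A\in\mathcal{COP}(K)$. Suppose that $Q|_W=0$, or that $A_{kl}=0$ for some initial pair $(k,l)$ of $Q$. Then $\operatorname{ord}A(y)=w(A)$.*

**Proof.** We may assume $w(A)<\infty$. Suppose the contrary, so that $A^0(\xi^0)=0$.

Each index belongs to at most one initial pair of a form $G$. Hence the support of $\nabla G^0(\xi^0)$ is exactly the set of indices covered by those pairs. This set determines the pairs: its smallest element is paired with its largest, and so on inwards.

Thus $\nabla A^0(\xi^0)\ne0$. If $Q|_W\ne0$, then $Q^0(\xi^0)=0$. Moreover, $A$ and $Q$ have different sets of initial pairs, so the two gradients are linearly independent.

Apply the implicit function theorem to $(A^t,Q^t)$, or to $A^t$ alone if $Q|_W=0$. It gives $t>0$ and $\xi>0$ such that, at the point $\sum_k t^{w_k}\xi_ke_k\in P$, the form $Q$ vanishes and $A$ is negative. This contradicts $A\in\mathcal{COP}(K)$. $\square$

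The hypothesis of Lemma 2 can always be arranged by subtracting a multiple of $Q$ from $A$. This does not change the values of $A$ on $K$.

### 2.4. From Arcs to Patches

Let $z,g\in P$ satisfy $Q(z)=0$ and $Q(z,g)Q(g)\le0$. Stereographic projection from $z$ gives the point
$$\Phi(z,g):=2|Q(z,g)|\,g+|Q(g)|\,z\in P.$$
For every form $G$ with $G(z)=0$,
$$G(\Phi(z,g))=4Q(z,g)^2G(g)+4|Q(z,g)Q(g)|\,G(z,g).\tag{5}$$
Taking $G=Q$ shows that $\Phi(z,g)\in K$. Below, $g$ depends affinely on the parameters, and neither $Q(z,g)$ nor $Q(g)$ changes sign on the relevant parameter set. On that set $\Phi(z,g)$ is a polynomial of degree at most two, and we identify it with this polynomial.

**Proposition 1.** *Let $A\in\mathcal{COP}(K)$ and $D\in\mathcal S^n$. Suppose that $D(y(t))<0$ for small $t>0$ and that $\operatorname{ord}D(y)<\operatorname{ord}A(y)$. Then $(A,D)$ has an obstruction. If $Q=0$, it has one of the form $x=u+sv$ with $u,v\in P$ and $\nu_x(D)\in\{(0,0),(1,0)\}$.*

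**Proof.** *Normalization.* Suppose $Q|_W\ne0$. Since $Q^0(\xi^0)=0$, the form $Q$ has initial pairs of both signs. For each sign, *mark* one initial pair $(k,l)$ of that sign minimizing $D_{kl}/|Q_{kl}|$. Replacing $Q$ by $-Q$ if necessary, we can write the marked pairs as $(\alpha,\beta)$ and $(\gamma,\delta)$ with
$$\alpha<\gamma\le\delta<\beta,\qquad Q_{\alpha\beta}>0>Q_{\gamma\delta}.$$
Subtract multiples of $Q$ so that $A_{\alpha\beta}=D_{\alpha\beta}=0$. This preserves the minimizing property and the values of $A$ and $D$ on arcs and patches. If $Q|_W=0$, no normalization is needed.

In both cases Lemma 2 gives $w(D)<w(A)$. Since $D^0(\xi^0)\le0$, the form $D$ has an initial pair $(i,j)$ with $D_{ij}<0$. Choose $(i,j)=(\gamma,\delta)$ if this is possible.

Let $C_k$ be the cone generated by $e_1,\dots,e_k$, and let $C_k^+$ be its part with positive $e_k$-coordinate. Take $u\in C_i^+$ and $v\in C_j^+$. Comparing weights gives $A(u)=A(u,v)=0$ and $D(u,v)<0$. It also gives $D(u)=0$ if $i<j$, and $D(u)<0$ if $i=j$. Therefore
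$$A(u+\tau v)=O(\tau^2),\quad D(u+\tau v)\text{ has order at most }1\text{ and negative leading coefficient}.\tag{6}$$

**Case 1: $Q(u,v)=0$ for all $u\in C_i$, $v\in C_j$.**

If $Q(v)=0$ for some $v\in C_j^+$, then $e_i+sv$ is a patch. It is an obstruction by (6). This covers $Q|_W=0$ and proves the last assertion.

Otherwise $Q$ has constant nonzero sign on the convex set $C_j^+$. In particular, $Q_{jj}\ne0$ and $i<j$. Let $(k,l)$ be the marked pair with $Q_{kl}Q_{jj}<0$. If $l\le j$, then $Q(e_k+\kappa e_l+\kappa^2e_j)$ has the sign of $Q_{kl}$, which is impossible. Thus $l>j$. Since $2w_j\ge w(Q)=w_k+w_l$, we also have $k<j$.

If $i\ge k$, put $z=e_k+\kappa e_i\in C_i^+$. Then $Q(z)=Q(z,e_j)=0$, and $Q(z,e_l)$ has the sign of $Q_{kl}$. So $x=\Phi(z,e_j+se_l)$ is a patch. For $G=A,D$, formula (5) gives
$$G(x)=4|Q(z,e_l)Q_{jj}|\,G(z,e_j)\,s+O(s^2).$$
Hence $x$ is an obstruction with $\nu_x(D)=(1,0)$.

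If $i<k$, then $Q_{kk}=Q_{kj}=0$ and $Q(e_i,\cdot)$ vanishes on $C_l$, by weight. So
$$x=e_i+s\,\Phi(e_k,e_j+te_l)$$
is a patch. For $G=A,D$ we have $G_{ii}=G_{ik}=0$, and therefore
$$G(x)=s\big(4|Q_{kl}|G_{ij}\,t+O(t^2)\big)+O(s^2).$$
Hence $x$ is an obstruction with $\nu_x(D)=(1,1)$.

**Case 2: $Q$ does not vanish on $C_i\times C_j$.**

Now $w(Q)\le w_i+w_j=w(D)<w(A)$. All three forms vanish at pairs of weight below $w(Q)$, and $A$ vanishes at both marked pairs. Moreover,
$$D\text{ vanishes at every marked pair other than }(i,j).\tag{7}$$
Indeed, suppose $D_{\gamma\delta}\ne0$. Then $w(D)=w(Q)$, and the hypothesis of Case 2 makes $(i,j)$ an initial pair of $Q$. Since $D_{ij}<0=D_{\alpha\beta}$, the minimizing property forces $Q_{ij}<0$, and then $D_{\gamma\delta}<0$. By our choice, $(i,j)=(\gamma,\delta)$.

We claim that there are $u\in C_i^+$, $v\in C_j^+$ and a marked pair $(k,l)$ such that
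$$Q_{kl}\,Q(u+\tau v)<0\quad\text{for small }\tau>0,\tag{8}$$
and one of the following holds:

- **(I)** $k<i\le j<l$;
- **(II)** $i<k\le l<j$ and $Q(u,v)\ne0$;
- **(III)** $k<i$, $k<l\le j$, and $Q_{kl}\,Q(e_k,u+\tau v)>0$ for small $\tau>0$.

By weight, $(i,j)$ does not strictly precede a marked pair. This leaves four possibilities.

(a) The pair $(i,j)$ is comparable with neither marked pair. Take any $u\in C_i^+$, $v\in C_j^+$ with $Q(u,v)\ne0$, and select the marked pair satisfying (8). Then (I) or (II) holds.

(b) We have $(\alpha,\beta)\preceq(i,j)$ but $(\gamma,\delta)\not\preceq(i,j)$. Then $i<\gamma$. The vectors $u=e_\alpha+\kappa e_i$ and $v=e_\beta+\kappa e_j$ satisfy $Q(u)=0<Q(u,v)$. So (8) and (II) hold with $(k,l)=(\gamma,\delta)$.

(c) We have $(\gamma,\delta)\preceq(i,j)$, $i<\delta$ and $Q_{ii}>0$. Then $Q_{\gamma i}=0$ by weight, so $\gamma<i$. Take $u=e_i$ and $v=e_\delta+\kappa e_j$. Then (8) and (III) hold with $(k,l)=(\gamma,\delta)$.

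(d) We have $(\gamma,\delta)\preceq(i,j)$, and $i\ge\delta$ or $Q_{ii}\le0$. For $m\ge\gamma$, let $f_m$ be $\kappa^3e_m$ plus those of the vectors $e_\gamma,\ \kappa e_\delta,\ \kappa^2e_\beta$ whose index is at most $m$. Take $u=f_i$ and $v=f_j$.

The lowest power of $\kappa$ in $Q(u,v)$ carries a positive multiple of $Q_{\gamma\delta}$, so $Q(u,v)<0$. In the same way $Q(u)<0$ if $i\ge\delta$, while $Q(u)=\kappa^6Q_{ii}\le0$ if $i<\delta$. Thus (8) holds with $(k,l)=(\alpha,\beta)$. Also, $Q(e_\alpha,f_m)$ is zero for $m<\beta$ and positive for $m\ge\beta$. Hence (I) holds if $j<\beta$, and (III) holds if $j\ge\beta$.

This proves the claim. It remains to construct the patches.

In situation (I), put $x=\Phi(e_k,g)$ with $g=u+tv+se_l$. We have $Q(e_k)=0$ and $Q(e_k,g)=sQ_{kl}$, so $x$ is a patch by (8). For $G=A,D$, relations (5) and (7) give
$$G(x)=4Q_{kl}^2\,s^2\,G(u+tv+se_l).$$
By (6), $x$ is an obstruction with $\nu_x(D)\in\{(2,0),(2,1)\}$.

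In situation (II), $G(u)=G(u,e_k)=G(u,e_l)=0$ for $G=Q,A,D$. By (8), $Q(u,v)Q_{kl}<0$. The polynomial $Q(e_k+te_l)$ has order at most one, and it has the sign of $Q_{kl}$ for small $t>0$. So $x=\Phi(u,e_k+te_l+sv)$ is a patch. For $G=A,D$ we have $G(e_k+te_l)=O(t^2)$, using (7). Hence
$$G(x)=s^2\Big(4|Q(u,v)\,Q(e_k+te_l)|\,G(u,v)+O(t^2)\Big)+O(s^3).$$
Again $x$ is an obstruction with $\nu_x(D)\in\{(2,0),(2,1)\}$.

In situation (III), $Q(e_k)=0$ and $x=\Phi(e_k,u+sv)$ is a patch. Since $k<i$, both $A(e_k,\cdot)$ and $D(e_k,\cdot)$ vanish on $C_j$. For $G=A,D$ we obtain
$$G(x)=4Q(e_k,u+sv)^2\,G(u+sv).$$
The squared factor has order zero or two in $s$. By (6), $x$ is an obstruction with $\nu_x(D)=(a,0)$ and $a\le3$. $\square$

## 3. The Structure of the Faces of $\mathcal{COP}(K)$

### 3.1. Feasible Directions and the Span of a Face

**Theorem 1.** *Let $K$ be a one-quadric cone, $A\in\mathcal{COP}(K)$ and $D\in\mathcal S^n$. Then $A+\varepsilon D\in\mathcal{COP}(K)$ for some $\varepsilon>0$ if and only if $(A,D)$ has no obstruction.*

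**Proof.** On an obstruction, $A+\varepsilon D$ has negative leading coefficient for every $\varepsilon>0$. By (4), it is not in $\mathcal{COP}(K)$.

Conversely, suppose that no $\varepsilon>0$ works. If a value of $\varepsilon$ works on one piece of (1), so does every smaller positive value. Hence there is a single piece $T_mK_m$ on which no value works. Linear maps take patches to patches. After pulling the forms back by $T_m$, we may therefore assume that $K$ is elementary.

By compactness, the semialgebraic set
$$\{(y,\varepsilon):y\in K,\ |y|=1,\ \varepsilon>0,\ A(y)+\varepsilon D(y)<0\}$$
has a closure point with $\varepsilon=0$. Curve selection gives an arc $y(t)$ and a function $\varepsilon(t)\to0$ with $\varepsilon(t)>0$ and
$$0\le A(y(t))<-\varepsilon(t)D(y(t))$$
for small $t>0$. Thus $D(y(t))<0$ and $\operatorname{ord}D(y)<\operatorname{ord}A(y)$. Proposition 1 yields an obstruction. $\square$

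**Corollary 1.** *In the setting of Theorem 1, suppose that for every subspace $U$ of dimension at most four there is $\varepsilon_U>0$ with $A+\varepsilon_UD\ge0$ on $K\cap U$. Then a single $\varepsilon>0$ works on all of $K$.*

**Proof.** Any obstruction would lie in one of these subspaces, contradicting (4) there. $\square$

Let $F$ be a face and $A\in\operatorname{ri}F$. By (2) and (4),
$$\nu_x(D)\ge\nu_x(A)\quad\text{for every }D\in\operatorname{span}F\text{ and every patch }x.\tag{9}$$
So $\nu_x(F):=\nu_x(A)$ does not depend on the choice of $A$. For $r\ge0$ define the subspace
$$\mathcal H_r(F):=\{D\in\mathcal S^n: c_{ab}(D,x)=0\text{ for all patches }x\text{ and all }(a,b)<\nu_x(F)\text{ with }a+b<r\}.$$

**Theorem 2.** *Let $K$ be a one-quadric cone and $F$ a face of $\mathcal{COP}(K)$. Then*
$$\operatorname{span}F=\mathcal H_4(F).$$
*This subspace is also the solution set of finitely many equations of the form $D(u,v)=D(u',v')$. If $K$ is polyhedral, then $\operatorname{span}F=\mathcal H_2(F)$, and the patches $u+sv$ with $u,v\in K$ suffice.*

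**Proof.** By (9), $\operatorname{span}F\subset\mathcal H_r(F)$ for all $r$. If $D\in\mathcal H_4(F)$, then neither $(A,D)$ nor $(A,-D)$ has an obstruction. Theorem 1 and (2) give $D\in\operatorname{span}F$. The polyhedral statement follows in the same way from the last assertion of Proposition 1.

To obtain the two-term equations, consider an arc $y$ in some $K_m$, and pull all forms back by $T_m$. Put $Q=Q_m$. Fix an initial pair $(k,l)$ of $Q$ and set $\widehat G=G-(G_{kl}/Q_{kl})Q$. If $Q|_W=0$, set $\widehat G=G$. For $G\in F$, Lemma 2 and (2) give $w(\widehat G)=\operatorname{ord}G(y)\ge\operatorname{ord}A(y)$. Hence the equations
$$\widehat D_{ij}=0\qquad\text{whenever } w_i+w_j<\operatorname{ord}A(y)$$
hold on $\operatorname{span}F$. They have the required form.

If $D$ satisfies these equations for all arcs, then $\operatorname{ord}D(y)\ge\operatorname{ord}A(y)$ on every arc. The curve selection argument of Theorem 1, applied to $\pm D$, gives $D\in\operatorname{span}F$. Finitely many equations suffice because $\mathcal S^n$ is finite-dimensional. $\square$

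**Remark 1.** Let $K=\mathbb R^p_+$. The patches $u+sv$ give the equations $D(u,v)=0$ for $u\in Z(F)$ and $v\ge0$ with $A(u,v)=0$. Every zero is a nonnegative combination of minimal zeros $\tau$, and $A\tau\ge0$ [2]. So the system reduces to $(D\tau)_k=0$ whenever $(A\tau)_k=0$. This is [2, Theorem 1].

### 3.2. The Minimal Exposed Face and Successive Exposures

**Theorem 3.** *Let $K$ be a one-quadric cone given by (1), and let $F$ be a face of $\mathcal{COP}(K)$. There is a finite set $\Lambda$ of pairs $(m,L)$, with $L$ a subspace of the domain of $T_m$, such that*
$$Z(F)=\bigcup_{(m,L)\in\Lambda}T_m(K_m\cap L),$$
$$F_{\exp}=\{D\in\mathcal{COP}(K):(T_m^\top DT_m)|_L\in\mathbb R\,Q_m|_L\ \ \forall(m,L)\in\Lambda\}.$$

**Proof.** Cover each semialgebraic set $K_m\cap T_m^{-1}Z(F)$ by finitely many subsets $S$, each an analytic image of some $\mathbb R^k$. Let $\Lambda$ consist of the pairs $(m,\operatorname{span}S)$.

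Fix such a set $S$ with $L=\operatorname{span}S\ne\{0\}$. Choose finitely many points of $\mathbb R^k$ whose images span $L$, and pass a polynomial curve through them. Its image is an analytic curve $y:\mathbb R\to S$. By the identity theorem, the Taylor coefficients of $y$ at zero span $L$. Thus $W=L$ in Lemma 1.

Suppose $G\in\mathcal{COP}(K_m)$ vanishes on $S$. Lemma 2 gives $w(\widehat G)=\infty$, so $G|_L\in\mathbb R\,Q_m|_L$. Conversely, this condition implies that $G$ vanishes on $K_m\cap L\supset S$.

Taking $G=T_m^\top AT_m$ with $A\in\operatorname{ri}F$ proves the first formula. Taking $G=T_m^\top DT_m$ and using (3) proves the second. $\square$

For the orthant, $Q_m=0$. The zero set is then a finite union of polyhedral cones, and $F_{\exp}$ consists of the copositive forms vanishing on their spans. This is the description underlying [2, Proposition 3 and Theorem 2].

**Theorem 4.** *Let $K$ be a one-quadric cone and $F$ a face of $\mathcal{COP}(K)$. Put $F_r:=\mathcal{COP}(K)\cap\mathcal H_r(F)$. Then*
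$$\mathcal{COP}(K)=F_0\supset F_1=F_{\exp}\supset F_2\supset F_3\supset F_4=F,$$
*and each $F_{r+1}$ is an exposed face of $F_r$. Hence $\operatorname{depth}(K)\le4$. If $K$ is polyhedral, then $F_2=F$.*

**Proof.** Every patch has $x(0,0)\in K$, because $K$ is closed, and constant maps into $K$ are patches. So $F_1=F_{\exp}$ by (3). Theorem 2 gives $F_4=F$, and $F_2=F$ in the polyhedral case.

Let $D\in F_r$, and consider a patch $x$ and an exponent $(a,b)<\nu_x(F)$ with $a+b=r$. For small $t_0>0$, the map $\tilde x(s,t)=x(s,t_0+t)$ is a patch with $\nu_{\tilde x}(F)\ge(a,0)$. Thus $c_{a'0}(D,\tilde x)=0$ for $a'<a$. The coefficient of $s^{a'}$ in $D(x(s,t))$ therefore vanishes at every small $t_0>0$, and hence identically. Also $c_{ab'}(D,x)=0$ for $b'<b$.

By (4), it follows that $c_{ab}(D,x)\ge0$. So $F_{r+1}$ is cut out of $F_r$ by linear functionals that are nonnegative on $F_r$. Choose finitely many of them that span the rest. Their sum exposes $F_{r+1}$. $\square$

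## 4. Copositive Cones over Symmetric Cones

We now show that Theorem 4 is sharp and that it fails for two quadrics. The following lemma provides the lower bounds.

**Lemma 3.** *Let $K$ be a closed cone, $F$ a face of $\mathcal{COP}(K)$ and $A\in\operatorname{ri}F$. Let $G_0,\dots,G_r\in\mathcal{COP}(K)$ with $G_r\notin F$. Suppose that for every $k<r$ and $\varepsilon>0$ there is $C\ge0$ with*
$$G_{k+1}\le\varepsilon G_k+CA\quad\text{on }K.\tag{10}$$
*Then $\operatorname{depth}(K')\ge r+1$ for every closed cone $K'$ that maps linearly onto $K$.*

**Proof.** By (2), the hypotheses survive pulling the forms back, so we may take $K'=K$. Let $E_0=\mathcal{COP}(K)\supset\dots\supset E_r\supset F$ be successive exposed faces. We show by induction that $G_k\in E_k$.

If $G_k\in E_k$, then $\varepsilon G_k+CA\in E_k$. Since $E_k$ is a face of $\mathcal{COP}(K)$, (10) puts both $G_{k+1}$ and $\varepsilon G_k+CA-G_{k+1}$ in $E_k$. A functional $\varphi$ exposing $E_{k+1}$ therefore satisfies $0\le\varphi(G_{k+1})\le\varepsilon\varphi(G_k)$ for all $\varepsilon>0$. Hence $G_{k+1}\in E_{k+1}$. In particular, $E_r\ne F$. $\square$

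If the zero set of $A$ in $K$ is a single ray, it suffices to check (10) near a nonzero point of that ray, by homogeneity and compactness.

**Theorem 5.** *The following statements hold.*

(i) *$\operatorname{depth}(\mathbb R^p_+\times\mathbb L^n)=4$ for all $p\ge1$, $n\ge3$.*

(ii) *A symmetric cone $K$ has $\operatorname{depth}(K)\le2$ if it is linearly isomorphic to an orthant or a second-order cone, and $\operatorname{depth}(K)\ge4$ otherwise.*

(iii) *$\operatorname{depth}(\mathbb L^n\times\mathbb L^n)\ge n-1$ for all $n\ge3$.*

**Proof.** (i) Write
$$\mathbb R_+\times\mathbb L^3\cong\{(z;y_1,y_2,y_3):z,y_1,y_3\ge0,\ y_1y_3\ge y_2^2\}.\tag{11}$$
On this cone, $A=(z-y_2)^2+y_3^2$ vanishes only on the ray of $(0;1,0,0)$. Take
$$G_0=y_1^2,\qquad G_1=zy_1,\qquad G_2=z^2,\qquad G_3=zy_3.$$
Near that ray $z\le\varepsilon y_1$, which gives (10) for $k=0,1$. Also $G_3\le\varepsilon G_2+A/(4\varepsilon)$. At $(t;1,t,t^2)$ we have $G_3=t^3$ and $A=t^4$, so $G_3$ lies outside the minimal face of $A$. Lemma 3 gives depth at least four for every closed cone mapping linearly onto (11). Theorem 4 gives the upper bound.

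(ii) Orthants are covered by Theorem 4. Let $\mathcal S_+(z^\perp)$ be the cone of positive semidefinite matrices annihilating $z$, and let $J=\operatorname{diag}(1,-1,\dots,-1)$. By [5, Section 3.1], each proper face of $\mathcal{COP}(\mathbb L^n)$ lies in an exposed face $\mathcal S_+(z^\perp)$ or $\mathcal S_+(z^\perp)+\mathbb R_+J$ with $z\ne0$. The sum is direct because $Jz\ne0$. All faces of these two cones are thus exposed in them, and $\operatorname{depth}(\mathbb L^n)\le2$.

Any other symmetric cone $K$ is the cone of squares of a Euclidean Jordan algebra of rank at least three with a nonzero off-diagonal Peirce space [11, Chapters III–V]. Number a Jordan frame $c_1,c_2,c_3,\dots$ so that the Peirce space of $c_1,c_2$ contains some $u\ne0$. Then $u^2$ is a positive multiple of $c_1+c_2$. So $\operatorname{span}(c_1,c_2,u,c_3)$ is a subalgebra whose cone of squares is isomorphic to (11). This cone is contained in $K$. By self-duality of both cones, orthogonal projection maps $K$ onto it. Hence $\operatorname{depth}(K)\ge4$.

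(iii) Let $N=n-2$. For $x\in\mathbb R^N$ put
$$x'=(x_2,\dots,x_N,0),\qquad \rho=x'-x_1x,$$
$$q_\pm(x)=|x|^2\pm\langle x,x'\rangle=\tfrac12\big(|x\pm x'|^2+x_1^2\big).$$
The forms $q_\pm$ are positive definite, and $\rho=0$ only for $x=0$. The cone
$$K=\{(h,x,u,\tilde h,\tilde x,v):h,u,\tilde h,v\ge0,\ hu\ge q_+(x),\ \tilde hv\ge q_-(\tilde x)\}$$
is isomorphic to $\mathbb L^n\times\mathbb L^n$. Put $\Delta=(\tilde h-h,\tilde x-x)$. Let $o$ be the point with $h=\tilde h=1$ and all other coordinates zero.

Consider the quadratic form
$$B=|x'|^2-x_1(u-v)+uv+h(u+v)-2|x|^2.$$
Substitute $h=1$, $u=q_+(x)+\sigma_+$ and $v=q_-(x)+\sigma_-$ with $\sigma_\pm\ge0$. Expanding gives
$$\begin{aligned}B&=|\rho|^2+\big(|x|^2|\rho|^2-\langle x,\rho\rangle^2\big)+\sigma_+(1-x_1+q_-)+\sigma_-(1+x_1+q_+)+\sigma_+\sigma_-\\&\ge|\rho|^2+\tfrac12(\sigma_++\sigma_-).\end{aligned}\tag{12}$$

We modify $B$ so that it becomes nonnegative on all of $K$. Near $x=0$ we have $x_k=x_1^k+O(|\rho|)$ and $x_1^{N+1}=O(|\rho|)$. So for every polynomial $f(x)$ there is a linear form $[f]$ in $(h,x)$ with $f=[f]+O(|\rho|)$ at $h=1$.

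Work in $K$ near $o$, with $h=1$. Set $\sigma_+=u-q_+(x)\ge0$ and $\sigma_-=v-q_-(\tilde x)/\tilde h\ge0$. With $\psi=(-q_-,\nabla q_-)$,
$$v=q_-(x)+\sigma_-+\langle\psi(x),\Delta\rangle+O(|\Delta|^2).$$
The form $B$ is affine in $v$, with slope $1+x_1+q_+(x)+\sigma_+$. Put $f=(1+x_1+q_+)\psi$, and define $[f]$ componentwise. Then (12) gives, for some constant $C$,
$$B-\langle[f],\Delta\rangle\ge|\rho|^2+\tfrac12(\sigma_++\sigma_-)-C\,(|\rho|+\sigma_++|\Delta|)\,|\Delta|.$$
Define the quadratic form
$$A=B-\langle[f],\Delta\rangle+\mu|\Delta|^2+(u-[q_+])^2+(v-[q_-])^2.$$
For all large $\mu$, on a neighborhood of $o$ in $K\cap\{h=1\}$ that does not depend on $\mu$,
$$A\ge\tfrac12(|\rho|^2+|\Delta|^2)+\tfrac14(\sigma_++\sigma_-).\tag{13}$$

On $K\cap\{\Delta=0\}$, the form $A$ is positive off the ray of $o$. For $h>0$ this follows from (12). For $h=0$ we have $x=0$ and $A\ge u^2+v^2$. By (13) and compactness, for large $\mu$ the form $A$ belongs to $\mathcal{COP}(K)$ and vanishes on $K$ only along that ray.

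Put $x_0=h$ and $G_k=x_k^2$ for $0\le k\le N$. Near $o$, with $h=1$, (13) gives
$$G_{k+1}\le2x_1^2G_k+2|\rho|^2\le\varepsilon G_k+4A.$$
So (10) holds. Finally, take $h=\tilde h=1$, $x=\tilde x=(t,\dots,t^N)$, $u=q_+(x)$ and $v=q_-(x)$. Along this curve $A=O(|\rho|^2)=O(t^{2N+2})$, whereas $G_N=t^{2N}$. Thus $G_N$ is not in the minimal face of $A$. Lemma 3 gives $\operatorname{depth}(K)\ge N+1=n-1$. $\square$

## 5. Examples

Both examples use the cone (11), and $F$ denotes the face with $A\in\operatorname{ri}F$.

**Example 1 (order three is necessary).** Let $A=(z-y_2)^2+y_3^2$ and $D=zy_3$. The proof of Lemma 3, applied to the chain of Theorem 4 and the forms in Theorem 5(i), gives $D\in F_3$. So $D$ satisfies all the conditions of order at most two. On the patch $x=(s;1,s,s^2)$, however,
$$\nu_x(D)=(3,0)<(4,0)=\nu_x(A).$$
Hence $\mathcal H_3(F)\ne\operatorname{span}F$.

**Example 2 (dimension four is necessary).** Let $A=zy_3+|y|^2$ and $D=-zy_2$. Let $U$ be a subspace of dimension at most three.

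If $(1;0,0,0)\notin U$, then $A$ is positive on $(K\cap U)\setminus\{0\}$. Otherwise $U=\mathbb R\times U'$ with $\dim U'\le2$, and $\mathbb L^3\cap U'$ has at most two generators. On each generator, $y_3=0$ implies $y_2=0$. Thus $|y_2|\le Cy_3$ on $\mathbb L^3\cap U'$.

In both cases $|D|\le C_UA$ on $K\cap U$ for some constant $C_U$. Nevertheless, $x=(1;s,st,st^2)$ is an obstruction, with $\nu_x(D)=(1,1)$ and $\nu_x(A)=(1,2)$. So "four" cannot be replaced by "three" in Corollary 1.

## 6. Summary and Conclusions

The descriptions of the span and of the minimal exposed face in [2] extend from the orthant to all one-quadric cones. The table compares the resulting bounds. None of them depends on the dimension or on the number of linear constraints.

| Cone $K$ | Order of the conditions | Dimension of the test subspaces | Successive exposures |
|---|---|---|---|
| Orthant [2,3] | at most 1 | at most 2 | at most 2 |
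| One-quadric cone | at most 3 | at most 4 | at most 4 |

The three bounds in the last row are attained over $\mathbb R_+\times\mathbb L^3$. With two second-order cone factors, the number of exposures is unbounded as their dimension grows.

Our proofs show that finitely many equations describe the span of each face, but they give no efficient procedure for selecting these equations. The exact depth over symmetric cones other than orthants, second-order cones and the products $\mathbb R^p_+\times\mathbb L^n$ also remains to be determined.
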